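# Optimal Lateral Error Growth in Vehicle Platoons Without Absolute Localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controllers that keep a long platoon near its planned path usually assume that every vehicle knows its own offset from that path. This paper determines what is achievable when only the leader does. We use the linearized arc-length model with constant spacing and a Gaussian road known only to a cooperating leader. Each of $N$ followers measures its predecessor in its own body frame and is subject to white Gaussian sensor noise and local perturbations. Over all causal controllers with unlimited vehicle-to-vehicle (V2V) communication, the least mean-square lateral error is $(c_*+o(1))\sqrt N$, with an explicit $c_*>0$. Nonlinear controllers attain the same value, including the constant, without a V2V link, by encoding information in small lateral movements. For linear controllers without V2V, even if they are vehicle-dependent and time-varying, the optimal order is $N^{3/4}$. It rises to $N$ when the road also produces a perturbation common to all vehicles.

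## I. Introduction

A follower in a closely spaced platoon sees little except the vehicle ahead. It is therefore natural to let the leader plan a path and have the others reproduce it. Safety then depends on how far the copies stray from the original as the platoon grows.

Li, Darbha, and Zhou [1], [2] formulated this question through desired-path errors compared at a common arc length. In [1], they show that proportional–derivative predecessor tracking accumulates a common perturbation, whereas desired-path tracking and learn-from-predecessor (LFP) control keep the errors bounded. The latter two strategies use V2V communication. They also use a second resource: each vehicle knows its own offset from the desired path. Such absolute localization may be unavailable in a tunnel, during a satellite outage, or on an unmapped road.

This paper separates the two resources. It asks how small the errors can be without absolute localization, and how much of that performance is due to communication.

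### A. Related Work and Motivation

Papadimitriou and Tomizuka [3] observed that following without communication can be string stable at the price of poor tracking. The negative results of [1], [2] concern prescribed controller structures. The closest growth estimate is due to Kumar, Li, and Darbha [4]. They prove polynomial accumulation for identical vehicles that follow their predecessors' trails with a given feedback–feedforward law, and they leave measurement noise for future work. These papers do not optimize over controllers. The distinction matters, because heterogeneity alone can remove a classical obstruction to string stability [5].

Limitations of relative sensing are better understood for longitudinal motion and for networks. They include coherence bounds for local linear feedback [6], error scaling laws for estimation on graphs [7], and a worst-case impossibility result for homogeneous nonlinear controllers [8]. The lateral problem differs in that a follower previews the path it must copy, and the measurements are invariant under rotations as well as translations.

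Several classical ideas are used below. The lower bound uses slowly varying symmetry transformations, as in the Mermin–Wagner argument [9]. The root-mean-square exponents $1/4$ and $3/8$ are familiar from linear models of interface growth [10]. Signaling through control actions goes back to Witsenhausen [11], and Mitter and Sahai [12] showed that it can beat linear control by an unbounded factor.

### B. Proposed Framework and Contributions

For the linearized, constant-spacing Gaussian model of Section II, we determine the optimal mean-square error of the worst vehicle as $N\to\infty$.

| Controller class | No common perturbation | Common perturbation |
|---|---|---|
| Arbitrary, unlimited V2V | $(c_*+o(1))\sqrt N$ | $(c_*+o(1))\sqrt N$ |
| Arbitrary, onboard sensing | $(c_*+o(1))\sqrt N$ | $(c_*+o(1))\sqrt N$ |
| Linear, onboard sensing | $\Theta(N^{3/4})$ | $\Theta(N)$ |

Within this model, the table has three consequences.

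1. Communication cannot provide a platoon-length-uniform error bound. Additional noisy local relative sensors cannot provide one either.
2. A V2V link does not improve the optimal error to leading order.
3. Without that link, linear control loses a polynomial factor. Common perturbations, which LFP exploits when vehicles are localized, increase the loss.

### C. Organization of the Paper

Sections II and III specify the model and the information modes. Section IV states the main theorems and proves the general lower bound. Section V attains it under both modes. Section VI treats linear onboard control, and Section VII concludes.

## II. Arc-Length-Based Model with Relative Sensing

### A. Vehicle dynamics and measurements

Let $l$ be the arc length of the desired path and $\kappa(l)$ its curvature. The leader has index $0$. Vehicle $i$ travels a distance $i\Delta$ behind it, where $\Delta>0$, and starts at $l=-i\Delta$ with zero errors. Signals are extended by zero before they start. A prime denotes $d/dl$, and $\mathcal I$ denotes double integration with zero initial conditions.

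After the feedback linearization of [1], the desired-path lateral error of a follower obeys $e_i''=\mu_i+w_i$. A follower does not know $\kappa$, so the quantity it commands is its own path curvature $u_i=\mu_i+\kappa$. With $z_d=\mathcal I\kappa$ and $z_i=z_d+e_i$,

$$z_i''=u_i+w_i,\qquad w_i=w_c+\tilde w_i,\qquad i=1,\dots,N.\tag{1}$$

As in [1], $w_c$ is common to all vehicles at a given location, and $\tilde w_i$ is vehicle-specific.

At $l-\Delta$, follower $i$ measures the lateral displacement of its predecessor from its own direction of travel. To first order, this measurement is

$$y_i(l)=z_{i-1}(l)-(Xz_i)(l)+n_i(l),\qquad (Xz)(l):=z(l-\Delta)+\Delta z'(l-\Delta).\tag{2}$$

Thus a follower at $l$ knows $y_i$ up to $l+\Delta$. The leader is localized: it knows $\kappa$ and $w_c$ up to its current position and chooses its own offset $e_0$.

### B. Perturbation and road models

The signals $n_i$ and $\tilde w_i$ are white Gaussian noises of intensities $r>0$ and $q>0$. The curvature starts from rest at $l=0$, and $R_\kappa(d/dl)\kappa$ is unit white Gaussian noise for a fixed Hurwitz polynomial $R_\kappa$. Either $w_c\equiv0$, or $w_c$ is generated in the same way by a Hurwitz polynomial $R_c$. All these noises are independent.

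We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the spatial $\mathcal L_2$ inner product and norm. Constants $c,C>0$ may change between lines and never depend on $N$, $i$, or $l$.

A process $v$ has *level* $\beta$ if $\mathbb E\langle\phi,v\rangle^2\le\beta\|\phi\|^2$ for all $\phi$. The white noises, $\kappa$, and $w_c$ have bounded level. A filter with frequency response $T$ maps a process of level $\beta$ to one with level $\beta\sup|T|^2$ and pointwise variance at most $\frac{\beta}{2\pi}\int|T|^2d\omega$.

## III. Platoon Control Formulation under Different Information Modes

### A. Information modes

Controllers may depend on $N$, the vehicle index, and the distance traveled.

In the **V2V mode**, every action may be any measurable function of everything that any vehicle has observed so far. In the **onboard sensing mode**, each vehicle uses only its own observations.

The closed loop must be well posed. By this we mean that all actions are measurable functions of $\kappa$, $w_c$, and the uncontrolled measurements

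$$y_i^0=\mathcal Iw_{i-1}-X\mathcal Iw_i+n_i,\qquad w_0:=0.\tag{3}$$

This holds automatically if the controllers have a positive computing delay.

A follower can remove the effect of its own commands by forming

$$\bar y_i:=y_i+X\mathcal Iu_i=z_{i-1}-X\mathcal Iw_i+n_i.\tag{4}$$

An onboard design is **linear** if $e_0$ is a linear functional of the road noises and

$$(\mathcal Iu_i)(l)=(F_i\bar y_i)(l)=\int_{-(i-1)\Delta}^{l+\Delta}F_i(l,l')\bar y_i(l')\,dl',$$

where all kernels are locally square integrable. This includes all finite-dimensional linear time-varying controllers with locally bounded coefficients.

### B. Trail filters

Let $h\in C_c^\infty(-\Delta/2,\infty)$ have integral one and first moment zero. The onboard law $u_i=h''*\bar y_i$ gives

$$z_i=h*(z_{i-1}+n_i)+g*w_i,\qquad g:=\mathcal I(\delta_0-Xh),\tag{5}$$

where $\delta_0$ is the unit impulse. The kernel $g$ has compact support, because $Xh$ also has integral one and first moment zero. Denote the frequency responses by $H$, $G$, and $X$, and put $b=\Delta^2/2$. Then

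$$|X|^2=1+2b\omega^2,\qquad X=1+b\omega^2+O(\omega^3),\qquad G=(XH-1)/\omega^2.$$

Except in Section VI-B, we fix $h$ to be a probability density with variance $\Delta^2$. One is obtained by smoothing a suitable two-point distribution. Then $H=1-b\omega^2+O(\omega^3)$, $|H|<1$ for $\omega\ne0$, and $H$ decays rapidly. Consequently,

$$|H|\le\frac1{1+c\omega^2},\qquad |G|\le C\min\{|\omega|,\omega^{-2}\},\qquad \sum_{n\ge1}|H|^n\le|H|\Big(1+\frac1{c\omega^2}\Big).\tag{6}$$

## IV. Optimal Lateral Error Growth

### A. Definition and main results

**Definition 1 (Optimal mean-square lateral error).** The cost of a design is

$$J=\max_{0\le i\le N}\ \limsup_{L\to\infty}\frac1L\int_0^L\mathbb E\,e_i(l)^2\,dl.$$

Its infima over V2V, onboard, and linear onboard designs are denoted by $J_N^{\rm V}\le J_N^{\rm O}\le J_N^{\rm L}$.

Let $\gamma=\sqrt{b^2+r/q}$ and

$$c_*=\frac{r}{\pi\sqrt\gamma}\int_0^\infty\frac{dx}{x^2\,\big(b/\gamma+\coth (x^2)\big)}.\tag{7}$$

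**Theorem 1 (Exact growth law).** For the model of Section II, with or without a common perturbation,

$$\lim_{N\to\infty}\frac{J_N^{\rm V}}{\sqrt N}=\lim_{N\to\infty}\frac{J_N^{\rm O}}{\sqrt N}=c_*.$$

For each $\varepsilon>0$ and all large $N$, there is an onboard design with cost at most $(c_*+\varepsilon)\sqrt N$ whose path-averaged mean-square follower commands are bounded independently of $N$.

**Theorem 2 (Limitation of linear onboard control).** For the same model, $J_N^{\rm L}=\Theta(N^{3/4})$ if $w_c\equiv0$, and $J_N^{\rm L}=\Theta(N)$ otherwise.

The constant (7) comes from a Riccati equation in the normalized vehicle index $t$:

$$\partial_t\Pi=r-2b\xi^2\Pi-\xi^4\Pi^2/q,\qquad \Pi(0,\xi)=0.\tag{8}$$

Substitution verifies that

$$\Pi(t,\xi)=\frac{r}{\xi^2\big(b+\gamma\coth(\gamma\xi^2t)\big)},\qquad \frac1{2\pi}\int_{\mathbb R}\Pi(t,\xi)\,d\xi=c_*\sqrt t.\tag{9}$$

### B. General lower bound

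**Proposition 1.** $\liminf_{N\to\infty}J_N^{\rm V}/\sqrt N\ge c_*$.

*Proof.* Take $\psi_0=0$ and $\psi_1,\dots,\psi_N\in C_c^\infty(0,\infty)$. The Gaussian variable

$$Z=\sum_{i=1}^N\Big[\tfrac1q\langle\psi_i'',\tilde w_i\rangle+\tfrac1r\langle X\psi_i-\psi_{i-1},n_i\rangle\Big]$$

has variance

$$\mathcal E(\psi)=\sum_{i=1}^N\Big[\tfrac1q\|\psi_i''\|^2+\tfrac1r\|X\psi_i-\psi_{i-1}\|^2\Big].$$

Its covariance with a linear functional of the noises is the value of that functional at

$$\tilde w_i=\psi_i'',\qquad n_i=X\psi_i-\psi_{i-1},\qquad \kappa=w_c=0.\tag{10}$$

These inputs make (3) vanish. By joint Gaussianity, $Z$ is independent of the road and the uncontrolled measurements, and hence of all actions.

Now $e_N=\mathcal I\tilde w_N+\mathcal I(u_N+w_c-\kappa)$. Whenever $\mathbb Ee_N(l)^2$ is finite, it follows that $\mathbb E[Ze_N(l)]=\psi_N(l)$. Expanding $\mathbb E(e_N(l)-Z)^2\ge0$ and translating $\psi$ along the path gives

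$$J\ge2\psi_N(0)-\mathcal E(\psi)\tag{11}$$

for every family in $C_c^\infty(\mathbb R)$. By density, (11) extends to families in the Sobolev space $W^{2,2}(\mathbb R)$.

Apply Parseval's identity to $\mathcal E$. At each frequency, minimize the integrand successively over the transforms $\hat\psi_1,\dots,\hat\psi_{N-1}$. The minimum is $|\hat\psi_N|^2/P_N$, where

$$P_0=0,\qquad \frac1{P_i}=\frac{\omega^4}{q}+\frac{1+2b\omega^2}{P_{i-1}+r}.$$

Choose $\hat\psi_N=P_N$ on $|\omega|\le R/\sqrt N$ and zero elsewhere. Then (11) gives

$$J\ge\frac1{2\pi}\int_{|\omega|\le R/\sqrt N}P_N\,d\omega.$$

Put $\omega=\xi/\sqrt N$. Since $0\le P_i\le ir$, we have, uniformly for $|\xi|\le R$,

$$P_i-P_{i-1}=r-2b\xi^2\frac{P_{i-1}}N-\frac{\xi^4}{q}\Big(\frac{P_{i-1}}N\Big)^2+O(N^{-1}).$$

Thus $P_i/N$ is a consistent Euler approximation of (8), and $P_N/N\to\Pi(1,\xi)$ uniformly on $|\xi|\le R$. Let $N\to\infty$, then $R\to\infty$, and use (9). ∎

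**Corollary 1 (Other relative sensors).** Add $O(N)$ measurements, each with independent white Gaussian noise of intensity bounded below. Suppose each is a fixed linear combination of a bounded number of values of $z_j$, $z_j'$, and $z_j''$, with bounded coefficients and bounded range in index and arc length. Suppose also that each vanishes when all $z_j$ equal the same affine function. Then still $J_N^{\rm V}\ge c\sqrt N$.

*Proof.* Take $\psi_i(l)=(i/N)\phi(l/\sqrt N)$, with $\phi\in C_c^\infty$ and $\phi(0)=1$. Over a bounded range of indices and locations, these functions differ from one affine function by $O(1/N)$ in $C^2$. Each measurement therefore changes by $O(1/N)$ on an interval of length $O(\sqrt N)$. Include the compensating noise shifts in $Z$. Its variance is $O(N\cdot\sqrt N\cdot N^{-2})=O(N^{-1/2})$, and optimizing the scale of $\psi$ in (11) proves the claim. ∎

This covers noisy yaw-rate, relative-heading, rear-facing, and multiple-predecessor sensing.

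**Remark 1.** The same functions have a deterministic consequence. Translate them into $l>0$ and multiply the inputs (10) by $\pm N^{3/4}$. The two experiments have identical measurements and uniformly bounded individual input norms, but their errors $e_N$ differ by order $N$ in $\mathcal L_2$. If sensor errors are counted among the local perturbations, no controller therefore satisfies the robust $\mathcal L_2$ lateral string stability definition of [1].

## V. Attaining the Bound under the Two Information Modes

A vehicle's feedback command is a noisy observation of the curvature of its own error. Sums of upstream commands therefore contain information about the accumulated error. As in LFP, we accumulate these sums along the platoon and use them to correct later vehicles.

Fix $\varepsilon>0$. Constants in this section may depend on $\varepsilon$, and $N$ is large.

### A. Learning gains

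For $a\in\mathcal L_2([0,1]\times\mathbb R)$ and $t\in[0,1]$, define

$$f(\tau,\xi)=\mathbf 1_{\tau\le t}\,e^{-b\xi^2(t-\tau)}-\xi^2\int_\tau^1e^{-b\xi^2(\tau'-\tau)}a(\tau',\xi)\,d\tau',$$

$$V_t(a)=\frac1{2\pi}\int_{\mathbb R}\int_0^1\big(r|f|^2+q|a|^2\big)\,d\tau\,d\xi.$$

Call $a$ *$K$-simple* if, on each interval $(\nu-1)/K<\tau\le\nu/K$, it is independent of $\tau$ and is the Fourier transform of a real $C_c^\infty$ function.

**Lemma 1.** There are an integer $K$, a number $\delta>0$, and a finite set of $K$-simple gains with the following property. For every $t\in[0,1]$, one of these gains vanishes for $\tau>t-\delta$ and satisfies $V_t(a)\le c_*+\varepsilon$.

*Proof.* Suppose $a$ is real and vanishes for $\tau>t$. On $[0,t]$ we have $\partial_\tau f=\xi^2(bf+a)$ and $f(t,\xi)=1$. By (8),

$$\partial_\tau(\Pi f^2)=rf^2+qa^2-q\,(a-\xi^2\Pi f/q)^2.$$

The choice $a=\xi^2\Pi f/q$ thus gives $V_t(a)=c_*\sqrt t$. This gain is real, even in $\xi$, and square integrable.

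The integral operator defining $f$ has norm at most $1/b$, and the first term of $f$ is $\mathcal L_2$-continuous in $t$. Hence $V_t(a)$ is jointly continuous in $t$ and $a$. By density, each $t$ has a simple gain that vanishes for $\tau>t-2\delta_t$, for some $\delta_t>0$, and has $V_t<c_*+\varepsilon$. For $t=0$, take the zero gain. The same gain serves a neighborhood of $t$ with margin $\delta_t$. Take a finite subcover and a common refinement of the grids. ∎

Let $a^{(i)}$ be the gain assigned to $t=i/N$. Divide the followers into blocks $B_\nu=\{j:(\nu-1)/K<j/N\le\nu/K\}$, and set

$$A_{ij}(\omega)=a^{(i)}(j/N,\sqrt N\omega),\qquad A_{i0}=0.$$

For $j\in B_\nu$, this is the frequency response of a kernel $\alpha_{i\nu}$ supported in $|l|\le C\sqrt N$, with $|\alpha_{i\nu}''|\le CN^{-3/2}$. The kernel vanishes unless the whole block is at least $\delta N$ vehicles ahead of vehicle $i$.

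### B. V2V communication

Let $\lambda=\Delta\lceil N^{1/10}\rceil$. The $k$th *packet* of a signal $v$ is the number

$$d_k[v]=\int(\lambda-|l-k\lambda|)_+\,v(l)\,dl.$$

It is the second difference of $\mathcal Iv$ at $k\lambda$. Hence $\sum_kd_k[v](l/\lambda-k)_+$ is the piecewise-linear interpolant of $\mathcal Iv$. Fix a smooth $\Gamma$ with $\Gamma(x)=0$ for $x\le3$ and $\Gamma(x)=x$ for $x\ge4$. Define

$$\hat z=\sum_kd_k[\kappa]\,\Gamma(l/\lambda-k),\qquad \hat z_c=\sum_kd_k[w_c]\,\Gamma(l/\lambda-k).\tag{12}$$

The residuals $\zeta=z_d-\hat z$ and $\zeta_c=\mathcal Iw_c-\hat z_c$ are obtained from $\kappa$ and $w_c$ by kernels of size $O(\lambda)$ supported in $|l-l'|\le5\lambda$. By the Schur test they have level $O(\lambda^4)$, and their pointwise variances are $O(\lambda^3)$. Likewise, $\hat z''$ and $\hat z_c''$ have bounded level and variance, so $\zeta''$ and $\zeta_c''$ have bounded level.

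The leader takes $e_0=0$. With $p_0=\hat z$, the followers use

$$\begin{aligned}
u_i&=m_i+p_i''-\hat z_c'',\\
m_i&=h''*(\bar y_i-p_{i-1}+X\hat z_c),\\
p_i&=\hat z+\sum_{\nu=1}^K\sum_k\lambda^{-1}d_k[S_\nu]\,\alpha_{i\nu}(l-k\lambda),\qquad S_\nu=\sum_{j\in B_\nu}m_j.
\end{aligned}\tag{13}$$

This law is causal. Road packet $k$ is known when the leader reaches $(k+1)\lambda$, and no follower needs it before $(k+3)\lambda-\Delta/2$. The block kernels require preview $O(\sqrt N)$, while the blocks in use are at least $\delta N\Delta$ ahead.

**Proposition 2.** Under (13), uniformly in $i$ and $l$,

$$\mathbb Ee_i(l)^2\le(c_*+\varepsilon+o(1))\sqrt N,\qquad \mathbb Eu_i(l)^2\le C.$$

Moreover, each $m_i$ has level at most $C$.

*Proof.* Put $x_i=z_i-p_i$. From (1), (4), and (13),

$$x_0=\zeta,\qquad x_i=h*(x_{i-1}+n_i)+g*(\tilde w_i+\zeta_c''),\qquad m_i=x_i''-\tilde w_i-\zeta_c''.\tag{14}$$

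*Commands.* The responses of $m_i$ to $n_j$ and $\zeta''$ are $-\omega^2H^{i-j+1}$ and $H^i$. Its response to the input $\tilde w_j+\zeta_c''$ of vehicle $j$ is $(1-XH)H^{i-j}$ for $j<i$ and $-XH$ for $j=i$. By (6), the moduli of all these responses sum to at most $C(1+\omega^2)|H|$, which is bounded and square integrable. Thus $m_i$ has bounded level and variance, and $S_\nu$ has level $O(N^2)$.

*Sampling.* The sum over $k$ in (13) is the inner product of $S_\nu$ with the piecewise-linear interpolant of $\alpha_{i\nu}(l-\cdot)$. The interpolation error has norm $O(\lambda^2N^{-5/4})$. Replacing the sum by $\alpha_{i\nu}*S_\nu$ therefore changes it by a variable of variance $O(\lambda^4N^{-1/2})=o(1)$. The interpolant of $\alpha_{i\nu}''$ has norm $O(N^{-5/4})$, so $p_i''$ has bounded variance. This proves the bound on $u_i$.

It remains to bound $x_i+\sum_\nu\alpha_{i\nu}*S_\nu-\zeta$, which equals $e_i$ up to the sampling error. Define

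$$\Psi_{ij}=H^{i-j}-\omega^2\sum_{k=j}^iA_{ik}H^{k-j}.$$

Write $\xi=\sqrt N\omega$, and let $\bar a(\xi)$ be a bounded, rapidly decreasing majorant of the finitely many gains.

*Road residuals.* The responses to $\zeta$ and $\zeta_c$ are

$$\Psi_{i0}-1\qquad\text{and}\qquad(1-XH)\sum_{j=1}^i\Psi_{ij}+\omega^2\sum_{j=1}^iA_{ij}.$$

By (6), each differs from $\pm1$ by at most $C\min\{1,\omega^{-2}\}+C\xi^2\bar a(\xi)$. This majorant has bounded norm in $\mathcal L_2(d\omega)$. The residuals therefore contribute variance $O(\lambda^4)=o(\sqrt N)$.

*White noises.* Their contribution to the variance, divided by $\sqrt N$, is at most

$$\frac1{2\pi}\int_{\mathbb R}\frac1N\sum_{j=1}^i\Big(r|H\Psi_{ij}|^2+q|G\Psi_{ij}-A_{ij}|^2\Big)\,d\xi.\tag{15}$$

Any sequence of indices $i=i(N)$ has a subsequence along which $i/N\to t$ and $a^{(i)}$ is a fixed gain $a$. Fix $\xi$ and let $j/N\to\tau<t$. Then $H\to1$, $G\to0$, and $\Psi_{ij}\to f(\tau,\xi)$.

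Furthermore, $|\Psi_{ij}|\le|H|^{i-j}+\xi^2\bar a$. By (6), the integrand of (15) is at most $C\min\{1,\xi^{-2}\}+C(1+\xi^4)\bar a^2$. Bounded convergence in $\tau$ and dominated convergence in $\xi$ show that (15) tends to

$$V_t(a)=\lim V_{i/N}(a)\le c_*+\varepsilon.$$

Since the sequence of indices was arbitrary, the bound is uniform in $i$. The triangle inequality in mean square completes the proof. ∎

### C. Onboard sensing

The law (13) needs only $K+2$ streams of packets. We now carry them in the vehicles' trails.

*Signaling.* Divide the path into slots $[n\Delta/2,(n+1)\Delta/2]$. Fix $K+2$ orthonormal pulses $\varphi=\Phi''$, with $\Phi\in C_c^\infty(0,\Delta/2)$, one for each stream. To send a one in a slot, a vehicle adds the translated pulse to its path with amplitude $\rho=\rho_0\sqrt{\log N}$. To send a zero, it adds nothing. Let $\sigma_i$ be the total added offset. The leader takes $e_0=\sigma_0$, and follower $i$ adds $\sigma_i''$ to its command.

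Follower $i$ reads a one if $\langle\varphi,\bar y_i\rangle>\rho/2$ for the translated pulse. It has observed all of slot $n$ when it enters slot $n-1$. It can therefore repeat a bit in the same slot or *one slot earlier*.

From the decoded bits, the follower forms an estimate $\tilde\sigma_{i-1}$ of its predecessor's offset. It evaluates (13) with $\bar y_i-\tilde\sigma_{i-1}$ in place of $\bar y_i$, using its own decoded packets. The subtraction is causal because $h$ uses less than $\Delta/2$ of preview.

*Packet schedule.* Packets are written in two's-complement form, least significant bit first. The resolution is $N^{-3K-2}$, and the range is the smallest that contains $[-N^2,N^2]$. Overflow wraps around. Each packet occupies $O(\log N)$ slots, whose total length is less than $\lambda$.

- The leader writes road packet $k$ starting at $(k+1)\lambda$. Each follower repeats it in the same slots.
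- Each $j\in B_\nu$ adds its rounded $d_k[m_j]$ to the partial sum received on stream $\nu$, with the first member starting from zero. It writes the result starting at $(k+1)\lambda$. Its summand is known there, and binary addition is causal in this bit order.
- Each vehicle behind $B_\nu$ repeats stream $\nu$ one slot earlier than its predecessor.

A completed block packet thus gains $\Delta/2$ of preview per vehicle. After $\delta N$ vehicles, it has much more than the required $O(\sqrt N)$. Bits scheduled before a vehicle's starting point are known zeros and are omitted.

**Proposition 3.** For sufficiently large fixed $\rho_0$, this onboard design has $J\le(c_*+\varepsilon+o(1))\sqrt N$. Its path-averaged mean-square follower commands are bounded independently of $N$.

*Proof.* Mark by $\circ$ the signals of the V2V design driven by the same noises. Put

$$\eta_i=z_i-\sigma_i-z_i^\circ,\qquad o_i=p_i-h*p_{i-1}-g*\hat z_c'',$$

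where $o_i$ is computed from the packets held by vehicle $i$. Then

$$\eta_0=0,\qquad \eta_i=h*(\eta_{i-1}+\sigma_{i-1}-\tilde\sigma_{i-1})+o_i-o_i^\circ.\tag{16}$$

Convolution with $h$ preserves affine functions, so the linear tails of $\Gamma$ cancel in $o_i$. Consequently, $o_i(l)$, $o_i''(l)$, and the packet-dependent part of $m_i(l)$ involve only packets with $|k\lambda-l|\le C\sqrt N$. Their coefficients have bounded absolute sum. Including the packet schedule, a vehicle's actions at $l$ depend on $\bar y_i$ only within distance $CN$ of $l$.

*Rounding.* Suppose decoding is correct and no overflow occurs. Assume the packets used by the vehicles up to $i$ have errors at most $\beta$, where $\beta\ge N^{-3K-2}$. Since $\int|h|=1$, (16) shows that $\eta_i$, $\eta_i''$, and $m_i-m_i^\circ$ are $O(N\beta)$. The partial sums they generate then have errors $O(N^2\lambda^2\beta)\le N^3\beta$.

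A block uses only road packets and packets from earlier blocks. By induction, the packets of block $\nu$ have errors at most $N^{3\nu-3K-2}$. Hence $\eta_i$ and $\eta_i''$ are $O(1/N)$.

*Decoding.* The decision statistic is

$$\langle\varphi,\bar y_i\rangle=\rho\cdot\text{bit}+\langle\varphi,\bar y_i^\circ\rangle+\langle\varphi,\eta_{i-1}\rangle.$$

Its middle term equals $\langle\Phi,(z_{i-1}^\circ)''-Xw_i\rangle+\langle\varphi,n_i\rangle$. By Proposition 2, this is Gaussian with bounded variance. The exact packets and partial sums are Gaussian with standard deviation $O(N\lambda^{3/2})$.

Fix $l$. Let $\Omega_l$ be the event that, for every vehicle and throughout distance $N^3$ of $l$, all middle terms have modulus at most $\rho/4$, and all exact packets and partial sums have modulus at most $N^2/2$. There are $O(N^4)$ conditions. For large $\rho_0$, Gaussian tail bounds give $\Pr(\Omega_l^c)\le N^{-14}$.

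On $\Omega_l$, argue by induction on $i$, shrinking the window by $CN$ at each step. The bound $\eta_{i-1}=O(1/N)$ makes vehicle $i$ decode correctly. The rounding estimates then exclude overflow and give $\eta_i,\eta_i''=O(1/N)$ on the smaller window. The total shrinkage is $O(N^2)$, so the conclusion holds at $l$ for every vehicle.

*Decoding failures.* On every outcome, the stored packets are $O(N^2)$ and the pulses are $O(\rho)$. The signals $o_i^\circ$ and $(o_i^\circ)''$ are Gaussian with standard deviation $O(N^2)$. Equation (16) therefore gives $(\mathbb E\eta_i(l)^4)^{1/4}\le CN^3$, and the same bound for $\eta_i''$. By the Cauchy–Schwarz inequality, $\Omega_l^c$ contributes $O(1/N)$ to their second moments.

Finally,

$$e_i=e_i^\circ+\sigma_i+\eta_i,\qquad u_i=u_i^\circ+\sigma_i''+\eta_i''.$$

The signals $\sigma_i$ and $\sigma_i''$ are $O(\sqrt{\log N})$ and occupy a fraction $O(\log N/\lambda)$ of the path. Their path-averaged squares tend to zero. Proposition 2 now gives both claims. ∎

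Since $\varepsilon$ was arbitrary, Propositions 1 and 3 prove Theorem 1.

## VI. Limitation of Linear Onboard Control

The preceding design discards sensor noise each time it decodes a bit. A linear follower has to pass on noise along with the road information.

### A. Lower bounds

**Proposition 4.** For large $N$, every linear onboard design has $J\ge cN^{3/4}$. If a common perturbation is present, then $J\ge cN$.

*Proof.* Take any finite $D>J$, and let $M_i=F_N\cdots F_i$. This operator maps $n_i$ to $e_N$.

For $\phi\in C_c^\infty(0,\infty)$, let $E_i\phi$ be the response of $e_i$ to $z_d=\phi$, with all other inputs zero. Then $\phi+E_i\phi=F_i(\phi+E_{i-1}\phi)$, so

$$\phi+E_N\phi=M_i(\phi+E_{i-1}\phi),\qquad i=1,\dots,N.\tag{17}$$

Fix $\phi_*\in C_c^\infty(0,1/2)$ of unit norm. For $\Lambda>\max\{1,2\Delta\}$, consider the orthonormal family

$$\phi_k(l)=\Lambda^{-1/2}\phi_*(l/\Lambda-k),\qquad 0\le k<n.$$

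Let $W=[-N\Delta,n\Lambda+N\Delta]$. Choose $n$ so large that $\int_W\mathbb Ee_i^2\le Dn\Lambda$ for every $i$. For a family $v=(v_k)$, write

$$[v]=\frac1n\sum_k\langle\phi_k,v_k\rangle,\qquad \|v\|_{\rm av}^2=\frac1n\sum_k\int_Wv_k^2.$$

Thus $|[v]|\le\|v\|_{\rm av}$. Set $\epsilon_1=\sqrt{D/\Lambda^3}$ and $\epsilon_2=\sqrt{D\Lambda/N}$.

The road-noise inputs $R_\kappa(d/dl)\phi_k''$ have disjoint supports and norms $O(\Lambda^{-2})$. Bessel's inequality gives $\sum_k|E_i\phi_k(l)|^2\le C\Lambda^{-4}\mathbb Ee_i(l)^2$. Hence

$$\|E_i\phi\|_{\rm av}\le C\epsilon_1.\tag{18}$$

The sensor noises are independent, so Bessel's inequality also gives

$$r\sum_{i,k}\|M_i^*\phi_k\|^2\le\int_W\mathbb Ee_N^2\le Dn\Lambda.$$

Each $M_i^*\phi_k$ is supported in $W$. For arbitrary families $v^{(i)}$, the Cauchy–Schwarz inequality therefore yields

$$\Big|\Big[\frac1N\sum_iM_iv^{(i)}\Big]\Big|\le C\epsilon_2\max_i\|v^{(i)}\|_{\rm av}.\tag{19}$$

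Average (17) over $i$, apply $[\cdot]$, and use (18) and (19):

$$1-C\epsilon_1\le C\epsilon_2(1+\epsilon_1).$$

For $\Lambda=N^{1/4}$, we have $\epsilon_1^2=\epsilon_2^2=DN^{-3/4}$. Hence $D\ge cN^{3/4}$.

Now suppose $w_c$ is present. Let $U_i\phi$ be the response of $e_i$ to the simultaneous inputs $z_d=\mathcal Iw_c=\phi$. Equations (1) and (4) give

$$U_i\phi=F_i(U_{i-1}\phi+\chi/N),\qquad \chi:=N(\phi-X\phi)=N\int_0^\Delta x\,\phi''(\cdot-x)\,dx.$$

Thus $U_N\phi=M_jU_{j-1}\phi+N^{-1}\sum_{i\ge j}M_i\chi$ for each $j$. Average over $j$ and apply (17) to $\chi$. This gives

$$U_N\phi=\frac1N\sum_iM_i\Big(U_{i-1}\phi-\frac iNE_{i-1}\chi\Big)+\frac{N+1}{2N}(\chi+E_N\chi).\tag{20}$$

Take $\Lambda=\sqrt N$. The functions $\chi_k$ have disjoint supports, and $\|\chi_k^{(m)}\|=O(\Lambda^{-m})$ for each fixed $m$. The proof of (18) therefore also bounds $\|E_i\chi\|_{\rm av}$ and $\|U_i\phi\|_{\rm av}$ by $C\epsilon_1$.

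On the other hand, $[\chi]\to-b\|\phi_*'\|^2\ne0$ as $N\to\infty$. Applying $[\cdot]$ to (20) gives

$$c\le C\epsilon_1(1+\epsilon_2)=C\big(N^{-1/4}\sqrt{D/N}+D/N\big).$$

Hence $D\ge cN$. Letting $D$ decrease to $J$ proves both bounds. ∎

### B. Matching designs

**Proposition 5.** If $w_c\equiv0$, identical linear controllers that do not depend on $N$ achieve $J=O(N^{3/4})$.

*Proof.* Let $h_0$ be the self-convolution of an even smooth probability density supported in $(-\Delta/8,\Delta/8)$. Take $e_0=0$ and use (5) with Tukey's twicing kernel $h=2h_0-h_0*h_0$ [13]. Its response $H=1-(1-H_0)^2$ satisfies

$$0\le H\le(1+c\omega^4)^{-1},\qquad 1-H\le C\omega^4,\qquad |G|\le C\min\{1,\omega^{-2}\}.$$

The response of $e_i$ to $\kappa$ is $(1-H^i)/\omega^2$. Therefore

$$\mathbb Ee_i^2\le C\int\Big[(H^2+|G|^2)\sum_{n<i}H^{2n}+\frac{(1-H^i)^2}{\omega^4}\Big]d\omega\le C\int\min\{N,\omega^{-4}\}\,d\omega=O(N^{3/4}).\qquad∎$$

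The Appendix gives a linear design with $J=O(N)$ in the presence of $w_c$. Together with Propositions 4 and 5, this proves Theorem 2.

## VII. Conclusion

In the model studied here, a platoon whose followers lack absolute localization has optimal root-mean-square lateral error asymptotic to $\sqrt{c_*}\,N^{1/4}$. Unlimited communication cannot reduce this value, and nonlinear onboard control attains it. Linear onboard control has the larger exponent $3/8$, or $1/2$ under a common perturbation.

These results are asymptotic in $N$, and the signaling designs establish attainability without being tuned for short platoons. The upper bounds do not cover systematic sensor bias, varying spacing, or geometric terms of higher order in curvature. The leading constants in Theorem 2 remain open.

## Appendix: A Linear Design under a Common Perturbation

We use the probability density $h$ of Section III-B and relay the curvature by analog pulses.

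Take $\lambda=\Delta$ in (12), and put $\varrho=1-N^{-1/2}$. For $k\ge0$, the leader computes

$$\vartheta_k=\varrho\,\vartheta_{k-1}+d_k[\kappa],\qquad\vartheta_{-1}=0.$$

Since $\kappa$ has bounded level, $\vartheta_k$ has variance $O(\sqrt N)$. Let $\varphi_k=\Phi_k''$ be a unit-norm pulse of fixed shape and width $\theta<\Delta/2$, placed just after $(k+1)\Delta$. Set

$$\beta_{0k}=N^{1/4}\vartheta_k,\qquad \beta_{ik}=\langle\varphi_k,\bar y_i\rangle,\qquad \sigma_i=\sum_k\beta_{ik}\varphi_k,$$

with $\beta_{i,-1}=0$. The leader takes $e_0=\sigma_0$. Follower $i$ uses

$$\mathcal Iu_i=h*(\bar y_i-\hat z_i)+\hat z_i+\sigma_i,\qquad \hat z_i=N^{-1/4}\sum_k(\beta_{ik}-\varrho\beta_{i,k-1})\,\Gamma(l/\Delta-k).$$

This is a linear onboard design.

The pulses and the trail filter interact through two terms:

$$h*\sigma_{i-1}\qquad\text{and}\qquad\langle\Phi_k,(z_{i-1}-\sigma_{i-1})''-Xw_i\rangle.$$

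Fix $N$. By induction on $i$, uniformly in $\theta$, the amplitudes $\beta_{ik}$ have bounded variance, and $(z_i-\sigma_i)''$ is the sum of a process of bounded level and one of bounded variance. As $\theta\to0$, the quantities $\int|\varphi_k|$, $\|\Phi_k\|$, and $\|\Phi_k'\|$ tend to zero. Both interaction terms thus tend to zero in mean square, uniformly in $l$ and $k$. They pass through finitely many finite-memory stages, so their effect on $\sqrt J$ is at most one for sufficiently small $\theta=\theta(N)$.

Omitting these terms gives

$$\beta_{ik}=N^{1/4}\vartheta_k+\sum_{j\le i}\langle\varphi_k,n_j\rangle.$$

Hence $\sigma_i$ has path-averaged mean square $O(N)$. The rest of $e_i$ consists of four contributions.

1. The road residual $h^{*i}*\zeta-\zeta$ has variance $O(1)$, because $\int|h|=1$.

2. By (6), the white noises passing through (5) contribute at most $C\int\min\{N,\omega^{-2}\}\,d\omega=O(\sqrt N)$.

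3. The response to $w_c$ is $G\sum_{n<i}H^n$. Its modulus is at most $C\min\{N|\omega|,|\omega|^{-1}\}$, so it contributes $O(\sqrt N)$.

4. The relay noise $\langle\varphi_k,n_j\rangle$ enters every $\hat z_{i'}$ with $i'\ge j$. Its effect on $e_i$ telescopes to a translate of $N^{-1/4}(\Gamma_N-h^{*(i-j+1)}*\Gamma_N)$, where $\Gamma_N(l)=\Gamma(l/\Delta)-\varrho\,\Gamma(l/\Delta-1)$. The Fourier transform of this function has modulus at most
$$CN^{-1/4}\min\{N,\omega^{-2}\}\,(|\omega|+N^{-1/2}),$$
which has bounded $\mathcal L_2$ norm. The relay noises are independent over $j$ and $k$, so their total path-averaged variance is $O(N)$.

The triangle inequality gives $J=O(N)$. ∎
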